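\documentclass{article}

\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Gradient Sparsification Can Achieve the Optimal Rate in Convex Machine Learning with Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of pure differential privacy in convex machine learning with sparse gradients. For $n$ records, $d$ parameters, privacy budget $\epsilon$, and $\kappa$-sparse individual gradients, we obtain excess empirical loss of order $\sqrt{\kappa\log(1+d/(n\epsilon))/(n\epsilon)}$. This matches the lower bound up to an absolute constant. The best earlier guarantee was of order $\min\{(\kappa\log(d)/(n\epsilon))^{1/3},d/(n\epsilon)\}$. Our algorithm privately selects a sequence of cubes, each half as wide as the previous one, so that the sensitivity of the loss falls as the selection becomes harder. It runs in polynomial time and needs no smoothness. When the gradients are not sparse, it remains private and pays an additive sparsification error. We also show that the sparsification level can be tuned privately at the price of a constant factor, and that the optimal excess population loss is larger only by the non-private term $1/\sqrt{n}$.
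\end{abstract}

\section{Introduction}
Models for recommendation, advertising, and language are trained on personal records and often have more parameters than there are records. Differential privacy~\cite{dwork2014} limits what such a model reveals about any individual, but its cost grows with the size of the model. For Lipschitz convex losses with $d$ parameters and $n$ records, the optimal excess loss under $\epsilon$-differential privacy is of order $\min\{1,d/(n\epsilon)\}$~\cite{bassily2014}. Without further structure, nothing can be learned once $d$ is much larger than $n\epsilon$.

Sparsity of the gradients is one such structure. Farokhi~\cite{farokhi2020} proposed keeping the $\kappa$ largest entries of the gradient and releasing them by noisy compressed sensing. If the gradient entries are bounded by $\Xi$ and the feasible set has diameter $D$, the main theorem of that paper bounds the excess loss after a large number $T$ of iterations by
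\begin{align}\label{eqn:source}
\mathcal{O}\Big(D\Xi\log(T)\big(\sqrt{d-\kappa}+\kappa^2\log(d/\kappa)/\epsilon\big)\Big).
\end{align}
Here, $\epsilon$ is spent in every iteration, and the bound does not decrease with $n$. Ghazi, Guzm\'an, Kamath, Kumar, and Manurangsi~\cite{ghazi2024} later studied losses whose individual gradients are $\kappa$-sparse with Euclidean norm at most $L$. Up to logarithmic factors in $n$, their guarantee under pure differential privacy is
\begin{align}\label{eqn:previous}
\mathcal{O}\bigg(LD\min\bigg\{\Big(\frac{\kappa\log d}{n\epsilon}\Big)^{1/3},\frac{d}{n\epsilon}\bigg\}\bigg).
\end{align}
To our knowledge, this is the best bound available. Their lower bound, which comes from mean estimation, has exponent $1/2$ instead of $1/3$. They conjectured that the mean estimation rate is attainable for stochastic convex optimization, and asked whether prior knowledge of $\kappa$ can be avoided.

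In this paper, we prove that conjecture and remove the need to know $\kappa$ for the empirical loss. We depart from gradient descent, which must divide the privacy budget among many iterations. The starting point is that a loss with sparse gradients varies little on a small cube, even if the Euclidean diameter of the cube is large. We use the exponential mechanism to select a cube containing a good model, then a cube of half the width, and so on. The later selections have many more candidates, but their scores are less sensitive. Balancing the two effects gives the following result.

\begin{theorem}[Informal]
For convex losses and any $\kappa$ and $L$, there is a polynomial-time $\epsilon$-differentially private algorithm whose output $\hat\theta$ satisfies
\begin{align*}
\E\{f_{\cD}(\hat\theta)\}-f_{\cD}(\theta^*)\leq D\tau_\kappa+\mathcal{O}\bigg(LD\sqrt{\frac{\kappa}{n\epsilon}\log\Big(1+\frac{d}{n\epsilon}\Big)}\bigg),
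\end{align*}
where $f_{\cD}$ is the training cost, $\theta^*$ is its minimizer, and $\tau_\kappa$ is the sparsification error. If the individual gradients are $\kappa$-sparse with norm at most $L$, then $\tau_\kappa=0$ and the bound is optimal whenever it is below the trivial bound $LD$.
\end{theorem}

There are two regimes. For small privacy budgets, $n\epsilon\leq d$, the theorem replaces the cube root in~\eqref{eqn:previous} with a square root. For large privacy budgets, $n\epsilon\geq d$, it gives $\sqrt{\kappa d}/(n\epsilon)$ in place of $d/(n\epsilon)$, so sparsity helps there as well. Under the entrywise assumption of~\cite{farokhi2020} alone, we can take $L=\Xi\sqrt{\kappa}$ and $\tau_\kappa\leq\Xi\sqrt{d-\kappa}$. Then~\eqref{eqn:source} is replaced by
\begin{align*}
D\Xi\bigg(\sqrt{d-\kappa}+\mathcal{O}\bigg(\kappa\sqrt{\frac{\log(1+d/(n\epsilon))}{n\epsilon}}\bigg)\bigg),
\end{align*}
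where $\epsilon$ is now the budget of the entire training and the privacy term vanishes as $n$ grows.

\section{Related Work}
Compression was used to reduce privacy noise empirically in~\cite{kerkouche2020} and analytically in~\cite{farokhi2020}. The latter sparsifies the averaged gradient at each iteration, whereas we sparsify the gradients of each individual loss once, before training. A separate line of work exploits sparsity of the model through $\ell_1$ constraints~\cite{talwar2014,asi2021}. We assume no such structure.

The closest study is~\cite{ghazi2024}. It gives nearly matching bounds for the mean of sparse vectors, which corresponds to linear losses; see also~\cite{nikolov2023}. It also gives nearly optimal rates for convex losses under approximate differential privacy. For pure differential privacy, the cube root in~\eqref{eqn:previous} is obtained either by output perturbation, which requires smoothness, or by the exponential mechanism over a net of sparse vectors. Our contribution is the upper bounds. The lower bound in Proposition~\ref{prop:lower} is essentially theirs, and we include a proof only to have it in the same form as the upper bound.

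Several other rates under pure differential privacy have been settled recently. A cube root was improved to a square root for statistical query release in~\cite{fitzsimons2026,zou2026}, by modifying private multiplicative weights. Heavy-tailed convex optimization is treated in~\cite{lowy2026}. In~\cite{chen2026}, the exponential mechanism is run on linear sketches of convex relaxations to obtain efficient algorithms for sparse Gaussian means, community detection, and other structured problems. These studies address different problems from ours.

We build on several known ideas. The exponential mechanism is from~\cite{mcsherry2007}. Its use after private localization, together with Lipschitz extensions and an efficient sampler, appears in~\cite{bassily2014}. It is iterated over shrinking Euclidean balls for strongly convex losses in~\cite{ganesh2022}, and combined with a Gaussian base measure for approximate privacy in~\cite{gopi2022}. Multiscale decompositions are used for private query release in~\cite{blasiok2019}. What is new here is to localize in the $\ell_\infty$ norm, which controls sensitivity, while using the Euclidean norm to control the number of candidates. Our cubes need not contain the minimizer. They only need to retain a nearly minimal value. To tune $\kappa$, we adapt the private selection method of~\cite{liu2019}. For the population loss, we adapt the phased localization of~\cite{feldman2020,asi2021}.

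\section{Differentially-Private Learning with Sparsified Gradients}
Let $\cD=(z_1,\dots,z_n)$ be a private dataset and let $\Theta\subset\mathbb{R}^d$ be the set of feasible parameters. The learning problem is
\begin{align*}
\theta^*\in\argmin_{\theta\in\Theta}f_{\cD}(\theta),\qquad f_{\cD}(\theta):=\lambda(\theta)+\frac1n\sum_{i=1}^n\ell(\theta;z_i),
\end{align*}
where $\ell$ is the loss and $\lambda$ is a regularizer that does not depend on the data. Linear regression, logistic regression, and support vector machines all have this form. The following assumption holds throughout.

\begin{assumption}\label{assum:convex}
The set $\Theta$ is convex and compact with Euclidean diameter at most $D>0$. The functions $\lambda$ and $\ell(\cdot;z)$ are convex and continuous on $\Theta$, and $\ell(\cdot;z)$ has a subgradient $g(\theta;z)$ at every $\theta\in\Theta$.
\end{assumption}

\begin{definition}[Differential Privacy]
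Two datasets are adjacent if they differ in one record. An algorithm $\mathcal{A}$ is $\epsilon$-differentially private if $\mathbb{P}\{\mathcal{A}(\cD)\in\mathbb{S}\}\leq e^{\epsilon}\,\mathbb{P}\{\mathcal{A}(\cD')\in\mathbb{S}\}$ for all adjacent $\cD,\cD'$ and all measurable $\mathbb{S}$.
\end{definition}

We use composition, post-processing, group privacy, and the Laplace mechanism as in~\cite{dwork2014}. Write
\begin{align*}
m:=n\epsilon,\qquad \psi(m):=\sqrt{\log(1+d/m)/m},
\end{align*}
and let $\psi$ without an argument mean $\psi(n\epsilon)$. The function $\psi(\cdot)$ is decreasing. Concavity of $x\mapsto\log(1+x)$ gives
\begin{align}\label{eqn:psi}
\tfrac12\sqrt{\min\{d,m\}}\leq m\psi(m)\leq\sqrt d,\qquad \psi(m/s)\leq s\psi(m)\quad\text{for }s\geq1.
\end{align}

Fix an integer $\kappa\geq1$ and a number $L>0$, and set $R:=L\sqrt\kappa$. The greedy sparsifier $Q_\kappa$ keeps the $\kappa$ entries of largest magnitude and sets the others to zero. It is the identity if $\kappa\geq d$. Let $K_\kappa$ be the convex hull of the $\kappa$-sparse vectors with Euclidean norm at most $L$. Its support function is the norm
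\begin{align}\label{eqn:norm}
N(x):=\max_{v\in K_\kappa}\langle v,x\rangle=L\|Q_\kappa(x)\|_2\leq\min\{L\|x\|_2,R\|x\|_\infty\}.
\end{align}
With $\dist$ denoting Euclidean distance, the sparsification error is
\begin{align*}
\tau_\kappa(\cD):=\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\dist(g(\theta;z_i),K_\kappa).
\end{align*}
If $\|Q_\kappa(g)\|_2\leq L$, then $\dist(g,K_\kappa)\leq\|g-Q_\kappa(g)\|_2$. In particular, $\tau_\kappa(\cD)\leq\Xi\sqrt{d-\kappa}$ when $\|g\|_\infty\leq\Xi$ and $L=\Xi\sqrt\kappa$.

Applying $Q_\kappa$ to the gradient of a convex function need not produce the gradient of any function. We therefore sparsify the function itself. For $\theta\in\mathbb{R}^d$, define
\begin{gather*}
\tilde\ell(\theta;z):=\min_{u\in\Theta}\{\ell(u;z)+N(\theta-u)\},\qquad
\tilde\lambda(\theta):=\min_{u\in\Theta}\{\lambda(u)+N(\theta-u)\},\\
\Phi(\theta):=\tilde\lambda(\theta)+\frac1n\sum_{i=1}^n\tilde\ell(\theta;z_i),\qquad \Phi^*:=\inf_{\theta\in\mathbb{R}^d}\Phi(\theta).
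\end{gather*}
Let $\Pi(\theta)\in\Theta$ be the minimizer of least Euclidean norm in the definition of $\tilde\lambda(\theta)$. The map $\Pi$ does not depend on the data.

\begin{proposition}\label{prop:sparsify}
The functions $\tilde\lambda$ and $\tilde\ell(\cdot;z)$ are convex and $1$-Lipschitz with respect to $N$, so their subgradients lie in $K_\kappa$. For $\theta\in\Theta$,
\begin{align}\label{eqn:bias}
0\leq\ell(\theta;z)-\tilde\ell(\theta;z)\leq D\dist(g(\theta;z),K_\kappa).
\end{align}
Furthermore, $\Phi^*$ is attained in $\Theta$ and, for every $y\in\mathbb{R}^d$,
\begin{align}\label{eqn:round}
f_{\cD}(\Pi(y))-f_{\cD}(\theta^*)\leq D\tau_\kappa(\cD)+\Phi(y)-\Phi^*.
\end{align}
\end{proposition}

\begin{proof}
Partial minimization preserves convexity, and the Lipschitz property follows from the triangle inequality. Taking $u=\theta$ gives the left side of~\eqref{eqn:bias}. Let $v$ be the point of $K_\kappa$ closest to $g=g(\theta;z)$. For all $u\in\Theta$,
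\begin{align*}
\ell(u;z)&\geq\ell(\theta;z)+\langle v,u-\theta\rangle+\langle g-v,u-\theta\rangle\\
&\geq\ell(\theta;z)-N(\theta-u)-D\|g-v\|_2,
\end{align*}
which gives the right side.

Now, let $\bar f:=\lambda+\frac1n\sum_i\tilde\ell(\cdot;z_i)$ on $\Theta$. There, $\Phi\leq\bar f\leq f_{\cD}\leq\bar f+D\tau_\kappa(\cD)$. For any $y$, the Lipschitz property gives
\begin{align*}
\bar f(\Pi(y))\leq\lambda(\Pi(y))+N(y-\Pi(y))+\frac1n\sum_{i=1}^n\tilde\ell(y;z_i)=\Phi(y).
\end{align*}
Hence $\Phi(\Pi(y))\leq\Phi(y)$, so $\Phi^*$ is attained in the compact set $\Theta$. Also, $f_{\cD}(\Pi(y))\leq\Phi(y)+D\tau_\kappa(\cD)$ and $\Phi^*\leq f_{\cD}(\theta^*)$, which proves~\eqref{eqn:round}.
\end{proof}

It remains to minimize $\Phi$ privately. Translate the parameters so that $0\in\Theta$, and let $B(y,\rho):=y+[-\rho,\rho]^d$. Let $J$ be the largest nonnegative integer with $4^J\leq\min\{d,\psi^{-2}\}$, or $J=0$ if there is none. Set $\rho_j:=2^{-j}D$ and, for $1\leq j\leq J$,
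\begin{align*}
\epsilon_j:=\frac\epsilon6\Big(\frac23\Big)^{J-j},\quad
\beta_j:=\frac{n\epsilon_j}{16R\rho_j},\quad
h_j:=\log\Big(1+\frac d{4^j}\Big),\quad
a_j:=\frac{4^jh_j}{\beta_j}.
\end{align*}
Let $A:=\sum_{j=1}^Ja_j$ and $\beta_{J+1}:=m/(8R\rho_J)$. None of these numbers depends on the records. A cube is scored by the best regularized cost inside it:
\begin{align*}
S_j(y):=\min_{\theta\in B(y,\rho_j)}\Big\{\Phi(\theta)+\frac{A}{D^2}\|\theta\|_2^2\Big\},\qquad 0\leq j\leq J.
\end{align*}
The training procedure is given in Algorithm~\ref{alg:1}. We first prove that it is private, whether or not the gradients are sparse.

\begin{algorithm}[t]
\caption{\label{alg:1} Private learning by halving cubes.}
\begin{algorithmic}[1]
\REQUIRE Dataset $\cD$, privacy budget $\epsilon$, sparsification parameters $\kappa$ and $L$
\ENSURE Private model $\hat\theta\in\Theta$
\STATE $y_0\leftarrow0$
\FOR{$j=1,\dots,J$}
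\STATE Draw $y_j$ from $B(y_{j-1},3\rho_j)$ with density proportional to\\ $\exp(-\beta_jS_j(y)-h_j\|y\|_2^2/\rho_j^2)$
\ENDFOR
\STATE Draw $y_{J+1}$ from $B(y_J,\rho_J)$ with density proportional to $\exp(-\beta_{J+1}\Phi(y))$
\STATE Return $\hat\theta=\Pi(y_{J+1})$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:privacy}
Algorithm~\ref{alg:1} is $\epsilon$-differentially private.
\end{proposition}

\begin{proof}
Use primes for an adjacent dataset. By~\eqref{eqn:norm} and Proposition~\ref{prop:sparsify}, $\Delta:=\Phi-\Phi'$ is $(2R/n)$-Lipschitz in $\|\cdot\|_\infty$. Fix $j\leq J$ and $y_{j-1}$. If $y\in B(y_{j-1},3\rho_j)$, then $B(y,\rho_j)\subseteq B(y_{j-1},4\rho_j)$. Therefore,
\begin{align*}
\beta_j|S_j(y)-S_j'(y)-\Delta(y_{j-1})|\leq 8\beta_jR\rho_j/n=\epsilon_j/2.
\end{align*}
The constant $\Delta(y_{j-1})$ cancels upon normalization, so the two conditional densities of $y_j$ are within a factor $e^{\epsilon_j}$ of each other. Similarly, $\beta_{J+1}|\Delta(y)-\Delta(y_J)|\leq\epsilon/4$ on $B(y_J,\rho_J)$, so the last draw is $(\epsilon/2)$-differentially private. Since $\sum_j\epsilon_j\leq\epsilon/2$, composition and post-processing complete the proof.
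\end{proof}

Next, we bound the loss incurred by one halving. The dimension enters only through the logarithm $h_j$.

\begin{proposition}\label{prop:step}
Let $1\leq j\leq J$ and let $u$ attain the minimum in the definition of $S_{j-1}(y_{j-1})$. Then,
\begin{align*}
\E\{S_j(y_j)\mid y_{j-1}\}\leq S_{j-1}(y_{j-1})+a_j\big(2+\|u\|_2^2/D^2\big).
\end{align*}
\end{proposition}

\begin{proof}
Let $\gamma$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\sigma^2=\rho_j^2/(2h_j)$. With respect to $\gamma$, the conditional density of $y_j$ is $e^{-\beta_jS_j}/Z$ on $B(y_{j-1},3\rho_j)$, where $Z$ is the normalizing constant. Nonnegativity of the relative entropy of this law with respect to $\gamma$ gives
\begin{align*}
\beta_j\E\{S_j(y_j)\mid y_{j-1}\}\leq-\log Z.
\end{align*}
Since $\rho_{j-1}=2\rho_j$, we have $B(u,\rho_j)\subseteq B(y_{j-1},3\rho_j)$. For $y\in B(u,\rho_j)$, the cube $B(y,\rho_j)$ contains $u$, so $S_j(y)\leq S_{j-1}(y_{j-1})$. Hence,
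\begin{align*}
Z\geq e^{-\beta_jS_{j-1}(y_{j-1})}\gamma(B(u,\rho_j)).
\end{align*}
We now use the standard estimate for shifted symmetric sets, see, e.g.,~\cite{kuelbs1994}, and the bound $\mathbb{P}\{|G|>t\}\leq e^{-t^2/2}$ for a standard normal $G$:
\begin{align*}
\gamma(B(u,\rho_j))&=e^{-\|u\|_2^2/(2\sigma^2)}\int_{B(0,\rho_j)}\cosh(\langle u,x\rangle/\sigma^2)\,\mathrm{d}\gamma(x)\\
&\geq e^{-4^jh_j\|u\|_2^2/D^2}(1-e^{-h_j})^d.
\end{align*}
By the choice of $h_j$, $(1-e^{-h_j})^d=(1+4^j/d)^{-d}\geq e^{-4^j}$. Combining these inequalities,
\begin{align*}
\E\{S_j(y_j)\mid y_{j-1}\}\leq S_{j-1}(y_{j-1})+\frac{4^j}{\beta_j}\big(1+h_j\|u\|_2^2/D^2\big).
\end{align*}
Finally, $4^j\leq d$ implies $1\leq 2\log 2\leq2h_j$.
\end{proof}

We can now prove the main result.

\setcounter{theorem}{0}
\begin{theorem}\label{tho:1}
Under Assumption~\ref{assum:convex}, for all $n,d,\kappa\geq1$ and $\epsilon,L>0$, Algorithm~\ref{alg:1} is $\epsilon$-differentially private and
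\begin{align*}
\E\{f_{\cD}(\hat\theta)\}-f_{\cD}(\theta^*)\leq D\tau_\kappa(\cD)+C_0LD\sqrt{\frac\kappa{n\epsilon}\log\Big(1+\frac d{n\epsilon}\Big)},
\end{align*}
where $C_0\geq1$ is an absolute constant.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:sparsify} and~\ref{prop:privacy}, it suffices to show that
\begin{align}\label{eqn:goal}
\E\{\Phi(y_{J+1})\}-\Phi^*\leq C_0RD\psi.
\end{align}
Define $E_j:=\E\{S_j(y_j)\}-\Phi^*$. The function $\Phi$ has a minimizer in $\Theta$, whose Euclidean norm is at most $D$. Thus $E_0\leq A$. If $J=0$, then $A=E_J=0$.

Suppose that $J\geq1$. The point $u$ in Proposition~\ref{prop:step} satisfies
\begin{align*}
A\|u\|_2^2/D^2=S_{j-1}(y_{j-1})-\Phi(u)\leq S_{j-1}(y_{j-1})-\Phi^*.
\end{align*}
Taking expectations in that proposition gives $E_j\leq E_{j-1}+a_j(2+E_{j-1}/A)$, that is,
\begin{align*}
E_j+2A\leq(1+a_j/A)(E_{j-1}+2A).
\end{align*}
Because $\sum_ja_j/A=1$, we get $E_J+2A\leq3eA$ and so $E_J\leq7A$.

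To bound $A$, note that $h_J\geq\log2$, and hence $h_{J-i}\leq h_J+i\log4\leq(1+2i)h_J$. Therefore,
\begin{align*}
A=\frac{96RD\,2^J}{m}\sum_{i=0}^{J-1}\Big(\frac34\Big)^ih_{J-i}\leq\frac{2688RD}{m}\,2^Jh_J,
\end{align*}
where we used $\sum_{i\geq0}(3/4)^i(1+2i)=28$. We claim that $2^Jh_J\leq3m\psi$. If $m\geq d$, then $\log(1+x)\leq\sqrt x$ and~\eqref{eqn:psi} give $2^Jh_J\leq\sqrt d\leq2m\psi$. If $m<d$, then
\begin{align*}
h_J\leq\log(1+d/m)+\log(1+m/4^J)\leq m\psi^2+2^{-J}\sqrt m.
\end{align*}
Using $2^J\leq1/\psi$ and~\eqref{eqn:psi}, we get $2^Jh_J\leq m\psi+\sqrt m\leq3m\psi$. Thus, for every $J\geq0$,
\begin{align}\label{eqn:EJ}
A\leq8064\,RD\psi,\qquad E_J\leq7A.
\end{align}

Now, consider the last draw. Condition on $y_J$ and write $B=B(y_J,\rho_J)$, $\beta=\beta_{J+1}$, and $\phi=\Phi-\min_B\Phi$. Since $\Phi$ is $2R$-Lipschitz in $\|\cdot\|_\infty$, we have $\phi\leq4R\rho_J$ on $B$. We also have $\E\{\phi(y_{J+1})\mid y_J\}\leq d/\beta$. This is a standard fact, cf.~\cite{kalai2006}, whose proof we recall. Let $x_0$ minimize $\phi$ on $B$ and let $0<t<1$. Convexity gives $\phi(x_0+t(x-x_0))\leq t\phi(x)$, so a change of variables shows $\int_Be^{-t\beta\phi}\leq t^{-d}\int_Be^{-\beta\phi}$. By Jensen's inequality, $(1-t)\beta\,\E\{\phi(y_{J+1})\mid y_J\}\leq d\log(1/t)$, and we let $t\to1$. Together, the two bounds give
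\begin{align*}
\E\{\phi(y_{J+1})\mid y_J\}\leq8R\rho_J\min\{1,d/m\}.
\end{align*}
By the choice of $J$, $\rho_J\leq2D\max\{\psi,d^{-1/2}\}$. By~\eqref{eqn:psi},
\begin{align*}
d^{-1/2}\min\{1,d/m\}\leq\sqrt{\min\{d,m\}}/m\leq2\psi.
\end{align*}
Hence $\E\{\phi(y_{J+1})\mid y_J\}\leq32RD\psi$. As $\min_B\Phi\leq S_J(y_J)$, we conclude that $\E\{\Phi(y_{J+1})\}-\Phi^*\leq E_J+32RD\psi$. With~\eqref{eqn:EJ}, this proves~\eqref{eqn:goal} for $C_0=6\times10^4$.
\end{proof}

Algorithm~\ref{alg:1} draws at most $1+\log_4d$ samples from log-concave densities on cubes. To state its running time, we use real arithmetic, evaluation oracles for $\ell$ and $\lambda$, and a membership oracle for $\Theta$ with a known inscribed ball. The ellipsoid method then solves the convex programs above to accuracy $\zeta$ in time polynomial in $n$, $d$, and $\log(1/\zeta)$~\cite{grotschel1988}. As usual, we suppress polylogarithmic dependence on $L$, $D$, the radius of that ball, and a bound on the function values.

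\begin{proposition}\label{prop:time}
Algorithm~\ref{alg:1} has an implementation that runs in time polynomial in $n$, $d$, $\epsilon$, and $1/\epsilon$, is $\epsilon$-differentially private, and satisfies the bound of Theorem~\ref{tho:1} with a larger absolute constant $C_0$.
\end{proposition}

\begin{proof}
We use the following result from~\cite[Section~6]{bassily2014}, which builds on~\cite{applegate1991}. Let $V$ be convex and $M$-Lipschitz in $\|\cdot\|_\infty$ on a cube of side $s$, and let $0<\eta<1$. A Metropolis walk on a grid, followed by a uniform draw from the final cell, produces a density within a factor $e^{\pm\eta}$ of the one proportional to $e^{-V}$. The number of steps and the number of cells per side are polynomial in $d$, $Ms$, and $1/\eta$.

Each $S_j$ is convex by partial minimization. All cubes that are sampled from or scored lie in $B(0,3D)$, where $\Phi+A\|\cdot\|_2^2/D^2$ is $(2R+6dA/D)$-Lipschitz in $\|\cdot\|_\infty$. The scores inherit this constant on their sampling domains. Moreover, $\beta_jR\rho_j\leq m$, $\beta_{J+1}R\rho_J\leq m$, $D/\rho_j\leq\sqrt d$, and $A\leq8064RD$, because $\psi\leq1$ when $J\geq1$. Thus $Ms$ is polynomial in $d$ and $m$ for every draw.

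Evaluating $V$ requires solving a convex program in at most $(n+2)d$ variables. An error $\zeta$ in $V$ changes each acceptance probability by at most $2\zeta$. Over $T$ steps, it changes the law of the final cell by at most $2T\zeta$ in total variation. Every cell has probability at least $\exp(-\mathrm{poly}(d,Ms,1/\eta))$. Therefore, a polynomial value of $\log(1/\zeta)$ keeps the output density within $e^{\pm2\eta}$ of its target.

Run the algorithm with budget $\epsilon/2$ and $\eta=\min\{1,\epsilon\}/(8(J+1))$. The joint density of the draws is within $\exp(\pm\min\{1,\epsilon\}/4)$ of the ideal one, so the output is $\epsilon$-differentially private. The expectation of the nonnegative variable $\Phi(y_{J+1})-\Phi^*$ grows by a factor of at most $e^{1/4}$, and $\psi(m/2)\leq2\psi$. Finally, replacing $\Pi(y_{J+1})$ by an $RD\psi$-approximate minimizer is post-processing and adds at most $RD\psi$ to~\eqref{eqn:round}.
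\end{proof}

The rate cannot be improved for sparse gradients. The next proposition is a version of the lower bound in~\cite{ghazi2024} and uses the packing method of~\cite{hardt2010}.

\begin{proposition}\label{prop:lower}
Let $\epsilon\leq1/35$ and $\kappa\leq d$. Let $\Theta$ be the centered Euclidean ball of diameter $D$, $\lambda=0$, and $\ell(\theta;z)=-\langle z,\theta\rangle$, where the records are $\kappa$-sparse with $\|z\|_2\leq L$. Every $\epsilon$-differentially private algorithm has expected excess loss $\Omega(LD\min\{1,\sqrt\kappa\psi\})$ on some dataset. The same bound holds for the excess population loss under some distribution of i.i.d.\ records.
\end{proposition}

\begin{proof}
If $m\geq d$, set $t=d$. Otherwise, set $t=\max\{\kappa,\lceil1/(2\psi^2)\rceil\}$ and note that $1/(2\psi^2)<m$. In both cases, $\kappa\leq t\leq d$ and $k:=\lceil t/\kappa\rceil\leq\min\{t,n\}$.

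By the Gilbert--Varshamov bound, there is a code of length $t$ and distance at least $t/4$ over $q=2\lfloor d/t\rfloor$ symbols with at least $q^{t/6}$ words. Encode each symbol as a signed coordinate vector in its own block of coordinates. This gives a set $\mathcal V$ of unit vectors with $t$ nonzero entries $\pm t^{-1/2}$ and pairwise inner products at most $3/4$. Since $q^2\geq1+d/t$, we have $\log|\mathcal V|\geq t\log(1+d/t)/12$ and $|\mathcal V|\geq2$.

Let $n_0=\min\{n,t\log(1+d/t)/(24\epsilon)\}$, so that $n_0\geq k$, and let $r=\lfloor n_0/k\rfloor\geq n_0\kappa/(4t)$. For $v\in\mathcal V$, split $L\sqrt{t/\kappa}\,v$ into $k$ admissible records with disjoint supports. Form $\cD_v$ from $r$ copies of each, padded with zero records. Its mean is $\nu v$, where
\begin{align*}
\nu\geq\frac L4\sqrt{\frac\kappa t}\min\Big\{1,\frac{t\log(1+d/t)}{24m}\Big\}=\Omega(L\min\{1,\sqrt\kappa\psi\}).
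\end{align*}
For $m\geq d$, the last step follows from~\eqref{eqn:psi}. For $m<d$, it follows from $t\leq\max\{\kappa,\psi^{-2}\}$ and $t\log(1+d/t)\geq m/2$. The latter holds because the left side increases with $t$ and is at least $m/2$ at $1/(2\psi^2)$.

The events $\{\langle\hat\theta,v\rangle>0.95D/2\}$ are disjoint because $\|v+v'\|_2<1.9$ for distinct $v,v'\in\mathcal V$. On the all-zero dataset, the event for some $v$ has probability at most $1/|\mathcal V|$. By group privacy, its probability on any dataset with at most $n_0$ nonzero records is at most $e^{\epsilon n_0}/|\mathcal V|\leq2^{-1/2}$. Outside this event, the excess loss on $\cD_v$ is at least $\nu D/40$.

For the population loss, let each record be uniform on $\cD_v$ with probability $1/10$ and zero otherwise. The mean is $\nu v/10$. By Markov's inequality, more than $n_0$ records are nonzero with probability at most $1/10$. The event above thus has probability at most $2^{-1/2}+1/10<1$, and the same conclusion follows.
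\end{proof}

The best sparsification level depends on the private data. The next theorem shows that it does not have to be known.

\begin{theorem}\label{tho:2}
In addition to Assumption~\ref{assum:convex}, suppose that $\|g(\theta;z)\|_2\leq L$ for all $\theta,z$ and that $n\epsilon\geq1$. There is an $\epsilon$-differentially private algorithm, making at most $8d$ calls to Algorithm~\ref{alg:1} in expectation, such that, for an absolute constant $C_1$,
\begin{align*}
\E\{f_{\cD}(\hat\theta)\}-f_{\cD}(\theta^*)\leq C_1D\min_{1\leq\kappa\leq d}\big\{\tau_\kappa(\cD)+L\sqrt\kappa\,\psi(n\epsilon)\big\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$, $T_\kappa=16C_0LD\sqrt\kappa\psi$, and $b=8LD/m$. In one trial, draw $\kappa\in\mathcal K$ with probability $\pi_\kappa$ proportional to $1/\kappa$. Run Algorithm~\ref{alg:1} with budget $\epsilon/4$ to get $\theta$, and accept it with probability
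\begin{align*}
w=\exp(-\max\{X-T_\kappa,0\}/b),\qquad X=f_{\cD}(\theta)-f_{\cD}(\theta^*).
\end{align*}
Repeat independently and release only the first accepted model. The number of trials is not released.

For fixed $\theta$, changing one record changes $X=\max_{u\in\Theta}(f_{\cD}(\theta)-f_{\cD}(u))$ by at most $2LD/n$. It therefore changes $w$ by a factor of at most $e^{\epsilon/4}$. Hence the probability $q(\mathbb S)$ that a trial accepts a point of $\mathbb S$ changes by a factor of at most $e^{\epsilon/2}$. The output law $q(\mathbb S)/q(\Theta)$ is thus $\epsilon$-differentially private.

Let $\kappa_*$ be the smallest element of $\mathcal K$ with $\tau_{\kappa_*}(\cD)\leq L\sqrt{\kappa_*}\psi$. It exists because $\tau_\kappa(\cD)=0$ for $\kappa\geq d$. By Theorem~\ref{tho:1} and~\eqref{eqn:psi}, $\E\{X\mid\kappa=\kappa_*\}\leq T_{\kappa_*}/2$. Markov's inequality gives
\begin{align*}
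p:=\E\{w\}\geq\pi_{\kappa_*}/2\geq1/(4\kappa_*),
\end{align*}
so the expected number of trials is $1/p\leq8d$. Since $X\leq T_\kappa+b\log(1/w)$ and $w\log(1/w)$ is concave, the expected excess loss of the output is
\begin{align*}
\frac{\E\{Xw\}}p&\leq T_{\kappa_*}+\frac1p\sum_{\kappa>\kappa_*}\pi_\kappa T_\kappa+b\log\frac1p\\
&\leq T_{\kappa_*}\Big(1+2\sum_{i\geq1}2^{-i/2}\Big)+b\log(4\kappa_*).
\end{align*}
By~\eqref{eqn:psi}, $b\leq16LD\psi$, so this is $\mathcal O(LD\sqrt{\kappa_*}\psi)$. Finally, take any $1\leq\kappa\leq d$. Either $\kappa\geq\kappa_*/2$, or $\tau_\kappa(\cD)\geq\tau_{\kappa_*/2}(\cD)>L\sqrt{\kappa_*/2}\,\psi$. In both cases, $L\sqrt{\kappa_*}\psi\leq\sqrt2(\tau_\kappa(\cD)+L\sqrt\kappa\psi)$.
\end{proof}

We finish with the performance on unseen data. Let the records be i.i.d.\ with law $P$. Define $f_P(\theta):=\E_{z\sim P}\{\ell(\theta;z)\}$ and $\tau_\kappa(P):=\sup_{\theta\in\Theta}\E_{z\sim P}\{\dist(g(\theta;z),K_\kappa)\}$, and assume that both are well defined and finite.

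\begin{theorem}\label{tho:3}
In addition to Assumption~\ref{assum:convex}, suppose that $\lambda=0$, $n\geq2$, and $n\epsilon\geq1$. For any $\kappa$ and $L$, there is an $\epsilon$-differentially private algorithm, making $\lfloor\log_2n\rfloor$ calls to Algorithm~\ref{alg:1}, such that, for an absolute constant $C_2$,
\begin{align*}
\E\{f_P(\hat\theta)\}-\inf_{\theta\in\Theta}f_P(\theta)\leq D\tau_\kappa(P)+C_2LD\Big(\frac1{\sqrt n}+\sqrt\kappa\,\psi(n\epsilon)\Big).
\end{align*}
\end{theorem}

\begin{proof}
Let $F(\theta):=\E_{z\sim P}\{\tilde\ell(\theta;z)\}$, let $v_0$ minimize $F$ on $\Theta$, and set $\alpha:=R\psi+L/\sqrt n$. By~\eqref{eqn:bias}, it suffices to achieve $\E\{F(\hat\theta)\}-F(v_0)=\mathcal O(\alpha D)$.

Let $I=\lfloor\log_2n\rfloor$ and $\mu_i=8^i\alpha/D$. Take disjoint batches of sizes $n_i=\lfloor n/2^i\rfloor\geq n/2^{i+1}$ for $1\leq i\leq I$, and fix $\theta_0\in\Theta$. In phase $i$, let $F_i$ be the average of $\tilde\ell$ over batch $i$ and define
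\begin{gather*}
G_i(\theta):=F_i(\theta)+\frac{\mu_i}2\|\theta-\theta_{i-1}\|_2^2,\\
v_i:=\argmin_{\theta\in\Theta}G_i(\theta),\qquad\delta_i:=\|v_i-\theta_{i-1}\|_2.
\end{gather*}
Draw Laplace noise $\xi_i$ of scale $b_i=4L/(\mu_in_i\epsilon)$ and set
\begin{align*}
t_i:=\min\{D,b_i+|\delta_i+\xi_i|\},\qquad\Theta_i:=\{\theta\in\Theta:\|\theta-\theta_{i-1}\|_2\leq t_i\}.
\end{align*}
Obtain $\theta_i$ by running Algorithm~\ref{alg:1} on batch $i$ with budget $\epsilon/2$, feasible set $\Theta_i$, diameter bound $2t_i$, losses $\tilde\ell$, and the quadratic term as regularizer. Return $\hat\theta=\theta_I$.

The losses $\tilde\ell$ are $L$-Lipschitz in $\|\cdot\|_2$. If replacing one record of batch $i$ moves $v_i$ to $v_i'$, strong convexity gives $\mu_i\|v_i-v_i'\|_2^2\leq(2L/n_i)\|v_i-v_i'\|_2$, so
\begin{align}\label{eqn:stable}
\|v_i-v_i'\|_2\leq2L/(\mu_in_i).
\end{align}
Thus, given $\theta_{i-1}$, the radius $t_i$ is $(\epsilon/2)$-differentially private and phase $i$ is $\epsilon$-differentially private. Each record is used in at most one phase, which proves privacy.

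Next, we bound $\|\theta_i-v_i\|_2$. Let $u_i$ minimize $G_i$ on $\Theta_i$. If $t_i\geq\delta_i$, then $u_i=v_i$. Otherwise, $G_i<G_i(u_i)$ on the segment $(u_i,v_i]$, so this segment lies outside $\Theta_i$. This forces $\|u_i-\theta_{i-1}\|_2=t_i$ and $\langle u_i-\theta_{i-1},v_i-u_i\rangle\geq0$. Since $t_i\geq\delta_i-|\xi_i|$, in both cases
\begin{align*}
\|v_i-u_i\|_2^2\leq\max\{\delta_i^2-t_i^2,0\}\leq2\delta_i|\xi_i|.
\end{align*}
Let $\eta_i:=2^i\alpha/\mu_i=4^{-i}D$. By~\eqref{eqn:psi}, $R\psi(n_i\epsilon/2)\leq2^{i+2}\alpha$ and $L/m\leq2\alpha$. The latter gives $b_i\leq16\eta_i$. The losses $\tilde\ell$ have zero sparsification error by Proposition~\ref{prop:sparsify}. Theorem~\ref{tho:1} and strong convexity therefore give
\begin{align*}
\E\{\|\theta_i-u_i\|_2^2\}\leq16C_0\eta_i\E\{t_i\}\leq16C_0\eta_i(\E\{\delta_i\}+32\eta_i).
\end{align*}
The noise $\xi_i$ is independent of $\delta_i$ and $\E\{|\xi_i|\}=b_i$. Hence, for an absolute constant $C$,
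\begin{align}
\E\{\|\theta_i-v_i\|_2^2\}&\leq(32C_0+64)\eta_i\E\{\delta_i\}+1024C_0\eta_i^2\nonumber\\
&\leq\tfrac18\E\{\delta_i^2\}+C\eta_i^2.\label{eqn:relative}
\end{align}

By~\eqref{eqn:stable}, replacing one record of batch $i$ changes $\tilde\ell(v_i;z)$ by at most $2L^2/(\mu_in_i)$ for every $z$. Exchanging each record with an independent copy, as in~\cite{bousquet2002}, gives $\E\{F(v_i)\}\leq\E\{F_i(v_i)\}+2L^2/(\mu_in_i)$. Also, $G_i(v_i)\leq G_i(v_{i-1})$, and $v_{i-1}$ is independent of batch $i$. Therefore,
\begin{align*}
\E\{F(v_i)-F(v_{i-1})\}\leq\frac{\mu_i}2\E\{\|v_{i-1}-\theta_{i-1}\|_2^2\}-\frac{\mu_i}2\E\{\delta_i^2\}+\frac{2L^2}{\mu_in_i}.
\end{align*}
In addition,
\begin{align*}
F(\theta_I)-F(v_I)\leq L\|\theta_I-v_I\|_2\leq\frac{\mu_{I+1}}2\|\theta_I-v_I\|_2^2+\frac{L^2}{2\mu_{I+1}}.
\end{align*}
Sum these inequalities and substitute~\eqref{eqn:relative}. Because $\mu_{i+1}=8\mu_i$, all terms containing $\delta_i^2$ cancel, and
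\begin{align*}
\E\{F(\theta_I)\}-F(v_0)\leq\frac{\mu_1D^2}2+\sum_{i=1}^I\Big(4C\mu_i\eta_i^2+\frac{2L^2}{\mu_in_i}\Big)+\frac{L^2}{2\mu_{I+1}}.
\end{align*}
Here, $\mu_1D^2=8\alpha D$ and $\mu_i\eta_i^2=2^{-i}\alpha D$. Since $L^2\leq n\alpha^2$ and $8^{I+1}\geq n$, we also have $L^2/(\mu_in_i)\leq2\cdot4^{-i}\alpha D$ and $L^2/\mu_{I+1}\leq\alpha D$. The total is $\mathcal O(\alpha D)$.
\end{proof}

The term $LD/\sqrt n$ is necessary without privacy, already in one dimension~\cite{nemirovski1983}. Together with Proposition~\ref{prop:lower}, this shows that, for $\kappa$-sparse gradients and $1/n\leq\epsilon\leq1/35$, the minimax excess population loss is of order $LD\min\{1,n^{-1/2}+\sqrt\kappa\,\psi(n\epsilon)\}$.

\section{Illustrative Examples}
We illustrate the bounds analytically and report no numerical experiments. Consider a linear classifier with features $x$, label $s\in\{-1,1\}$, and hinge loss $\max\{0,1-s\langle\theta,x\rangle\}$. This loss is not smooth, and its subgradients are multiples of $x$ by numbers in $[-1,1]$. Let $D=1$.

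First, suppose that $x$ is the normalized one-hot encoding of a constant number $\kappa$ of categorical attributes, with $d$ categories in total. Then $L=1$ and $\tau_\kappa=0$. For $d=n\epsilon$, Theorem~\ref{tho:1} gives excess loss $\mathcal O((n\epsilon)^{-1/2})$. For $d=(n\epsilon)^{2/3}$, it gives $\mathcal O((n\epsilon)^{-2/3})$. In both cases, the bound~\eqref{eqn:previous} is at least of order $(n\epsilon)^{-1/3}$.

Second, suppose that $x$ is dense but its $i$-th largest magnitude is at most $i^{-p}$, for a fixed $p\in(1/2,1)$. Apply Theorem~\ref{tho:1} with $\kappa=1$ and $L=\sum_{i\leq k}i^{-p}=\mathcal O(k^{1-p})$. The set $K_1$ is the $\ell_1$ ball of radius $L$ and contains $Q_k(g)$, so $\tau_1=\mathcal O(k^{1/2-p})$. When $\psi\leq1$, choosing $k=\lceil\psi^{-2}\rceil$ gives excess loss $\mathcal O(\psi^{2p-1})$. The dependence on $d$ is logarithmic even though the features have no zero entries.

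\section{Conclusions}
We determined, up to absolute constants, the optimal empirical and population losses of convex learning with sparse gradients under pure differential privacy. The rates are the same as for linear losses, and the empirical rate is attainable without knowing the sparsity. Our constants and the degree of the running time are large, and we do not claim that the sparsification error term is optimal for dense gradients. Future work can seek a first-order method with the same guarantees and extend the private tuning of $\kappa$ to the population loss.

\end{document}
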